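# Materializing the Longest Honeymoon in OWL 2 QL: Two Sharp Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dynamic Controlled Query Evaluation (CQE) protects confidential data by choosing among censors while the queries arrive. A single censor materialized in advance only approximates this behavior. We determine how many censors must be materialized so that, for every session of $n$ queries, one of them gives at least a fraction $\rho$ of the positive dynamic answers.

Every fixed $\textit{DL-Lite}_R$ TBox with a policy of denials has two thresholds $\beta_1\le\beta_2$. Take a fixed rational $\rho$, unions of single-atom queries, and worst-case ABoxes of size $m\ge n^2$. If $\rho\le\beta_1$, then $O(n^2\log m)$ censors suffice. The logarithm of the required number is $\Theta(n+\log\log m)$ if $\beta_1<\rho\le\beta_2$, and $\Theta(n\log n+\log\log m)$ if $\rho>\beta_2$. For exact simulation, the classification is decidable and covers all Boolean unions of conjunctive queries with boundedly many atoms per disjunct.

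The lower bounds are unconditional and use only ground atomic queries. For a policy that forbids a triangle of three distinct roles, three censors preserve two thirds of the positive answers to such queries, while every larger fixed fraction requires $2^{\Omega(n\log n)}$ censors.

## 1 Introduction

When an ontology is opened to external users, answers that are harmless one by one may jointly reveal a secret. In controlled query evaluation (CQE), the secrets are declared in a policy, and answers are drawn from a *censor*, that is, a set of facts that can be disclosed together. There are usually many maximal censors, and which one is most useful depends on what the user will ask.

Bonatti et al. [3] postpone this choice. Their dynamic method, dynCQE, confirms a query whenever some censor supports it together with all the queries confirmed before. It thus stays truthful for as long as any censor can, which is known as the "longest honeymoon" property. For OWL 2 QL, they prove that dynCQE is first-order rewritable, and that its states cannot in general be reproduced by a data-independent change of the TBox and the policy. Their rewriting grows with the history, so for long sessions they propose to materialize one censor, at the price of possibly departing from the dynamic answers.

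In this paper we ask how far materialization can be improved by preparing a *pool* of censors. The pool may depend on the data in any way, but it is fixed before the session starts. For every session of $n$ queries, some member must entail at least a fraction $\rho$ of the queries that dynCQE confirms. For $\rho=1$, such a pool reproduces dynCQE online. For $\rho<1$, the member may be selected with knowledge of the whole session, so our lower bounds apply to every selection rule.

In Section 3 we associate two thresholds with each specification and state the classification. For unions of single-atom queries, the dependence of the pool size on $n$ is at most quadratic up to the first threshold, $2^{\Theta(n)}$ up to the second, and $2^{\Theta(n\log n)}$ beyond it. No intermediate growth occurs for any rational $\rho$. For exact simulation, the same three cases arise for queries with any fixed number of atoms per disjunct, and the shape of the rewritten denials tells which case applies.

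The upper bounds are proved in Section 4 and the lower bounds in Section 5. The main step is the $2^{\Omega(n\log n)}$ bound immediately above the second threshold, which combines an entropy argument with a dense model theorem. Related work and open questions close the paper.

## 2 Preliminaries

We use the setting of [3]. Throughout, we fix a *specification* $\langle\mathcal T,\mathcal P\rangle$. Here $\mathcal T$ is a TBox in $\textit{DL-Lite}_R$, the logic underlying OWL 2 QL. The policy $\mathcal P$ is a finite set of denials $q\to\bot$, with $q$ a Boolean conjunctive query, and $\mathcal T\cup\mathcal P$ is consistent.

An ABox is a finite set of ground unary and binary atoms. We call an ABox $W$ *admissible* if $\mathcal T\cup W$ is consistent, and *safe* if $\mathcal T\cup\mathcal P\cup W$ is consistent. We say that $W$ *entails* $q$ if $\mathcal T\cup W\models q$. For admissible $\mathcal A$, the set $\mathsf{cl}(\mathcal A)$ of entailed ground atoms has size $O(|\mathcal A|)$. A *censor* for $\mathcal A$ is a safe subset of $\mathsf{cl}(\mathcal A)$, and it is *optimal* if it is inclusion-maximal. Atoms whose predicate does not occur in $\mathcal T\cup\mathcal P$ can be added to every censor, so we assume that there are none.

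Queries are Boolean unions of conjunctive queries (BUCQs). The *width* of a BUCQ is the largest number of atoms in a disjunct. A *session* is a finite sequence of BUCQs, possibly with repetitions. On a session, dynCQE starts from the set of all optimal censors. If some remaining censor entails the next query, that query is *confirmed* and the censors that do not entail it are discarded. Otherwise the answer is negative and nothing is discarded.

We need two facts about the algorithm $\mathit{PerfectRef}$ of [5] (see also [3, Propositions 1 and 2]). Let $W$ be admissible.

- $W$ entails $q$ iff the BUCQ $\mathit{PerfectRef}(q,\mathcal T)$ is true in $W$. This BUCQ has no new constants, and its width is at most that of $q$.
- $W$ is unsafe iff $\mathit{PerfectRef}(q(\mathcal P),\mathcal T)$ is true in $W$, where $q(\mathcal P)$ is the union of the bodies of the denials.

Let $K$ be the set of constants in $\mathcal P$. The *vertices* of an ABox $W$ are its individuals outside $K$. In the *graph* of $W$, two distinct vertices are adjacent if they occur in a common atom. Thus $W$ is partitioned into the set $W^0$ of atoms without vertices, the sets $W^v$ of atoms whose only vertex is $v$, and the sets $W^e$ of atoms on an edge $e$. We call $W$ a *forest* if its graph has no cycle, and *join-free* if no vertex occurs in two distinct atoms. Every join-free ABox is a forest.

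A *homomorphism* $W\to W'$ is a map on individuals that fixes $K$ and sends atoms of $W$ to atoms of $W'$.

**Lemma 1.**

1. *If $W\to W'$ and $W'$ is admissible (resp. safe), then so is $W$.*
2. *One can compute a finite set $\mathcal F$ of admissible unsafe ABoxes such that an admissible $W$ is unsafe iff $F\to W$ for some $F\in\mathcal F$. Moreover, there is no homomorphism between distinct members of $\mathcal F$, and every endomorphism of a member is an automorphism.*

*Proof.* For (1), take a model for $W'$ and interpret each vertex of $W$ as its image. Neither $\mathcal T$ nor $\mathcal P$ mentions a vertex. Both are equality-free, so the unique name assumption is immaterial.

For (2), read each disjunct of $\mathit{PerfectRef}(q(\mathcal P),\mathcal T)$ as an ABox whose vertices are its variables. Discard the inadmissible ones, which by (1) map to no admissible ABox. Among the others, keep one representative of each minimal class of the preorder $\to$. Replace it by a smallest homomorphically equivalent subset, that is, by its core. ∎

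Fix $\ell\ge3$ such that every member of $\mathcal F$ has at most $\ell$ vertices. Then every admissible unsafe ABox has an unsafe subset with at most $\ell$ vertices.

## 3 Framework

We first say when a set of censors approximates dynCQE. Queries are counted with their multiplicity in the session.

**Definition 1 (Faithful pool).** A *pool* for an admissible ABox $\mathcal A$ is a non-empty set of censors for $\mathcal A$. For $\rho\in(0,1]$, it is *$\rho$-faithful for $(n,k)$* if, for every session of at most $n$ queries of width at most $k$, some member entails at least a fraction $\rho$ of the confirmed queries. We denote by $M_{\rho,k}(n,m)$ the least $M$ such that every admissible ABox with at most $m$ atoms has such a pool of size at most $M$.

Constants in asymptotic notation may depend on the specification, on $\rho$ and on $k$. The case $\rho=1$ is exact simulation.

**Proposition 1.** *A pool is $1$-faithful for $(n,k)$ iff starting dynCQE from the pool, in place of the set of optimal censors, changes no answer in any session of at most $n$ queries of width at most $k$.*

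*Proof.* Suppose that a member $\mathcal C$ entails all the confirmed queries, and that the two runs agree before a query $q$. If $q$ is confirmed, then $\mathcal C$ is still present and entails it. If some remaining member entails $q$, then an optimal censor containing that member is still present in the original run, so $q$ is confirmed. By induction, the runs agree. Conversely, if they agree, any member that remains at the end entails all the confirmed queries. ∎

The thresholds come from two relaxations of safety, in which only simple violations are detected.

**Definition 2 (Thresholds).** An admissible ABox is *1-safe* if no unsafe join-free ABox maps homomorphically to it, and *2-safe* if no unsafe forest does. For admissible $W$, let $\beta(W)$ be the largest $b\in[0,1]$ such that some probability distribution on the safe subsets of $W$ includes every atom of $W$ with probability at least $b$. For $i=1,2$, let
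$$\beta_i=\inf\{\beta(W)\mid W\text{ is $i$-safe}\}.$$

Every 2-safe ABox is 1-safe, so $\beta_1\le\beta_2$. We can now state our main result.

**Theorem 1.** *Let $\rho\in(0,1]$ be rational. For all sufficiently large $n$ and all $m\ge n^2$:*

- *(a) if $\rho\le\beta_1$, then $M_{\rho,1}(n,m)=O(n^2\log m)$, and this improves to $O(\log m)$ if $\rho<\beta_1$;*
- *(b) if $\beta_1<\rho\le\beta_2$, then $\log M_{\rho,1}(n,m)=\Theta(n+\log\log m)$;*
- *(c) if $\rho>\beta_2$, then $\log M_{\rho,k}(n,m)=\Theta(n\log n+\log\log m)$ for every fixed $k\ge1$.*

Call the specification *join-free* if all members of $\mathcal F$ are join-free, *acyclic* if all of them are forests, and *cyclic* otherwise. These decidable conditions tell which case contains $\rho=1$.

**Proposition 2.** *If the specification is join-free, every 1-safe ABox is safe and $\beta_1=1$. If some $F\in\mathcal F$ is not join-free, then $\beta_1\le1-1/|F|$. Likewise, if the specification is acyclic, every 2-safe ABox is safe and $\beta_2=1$. If some $F\in\mathcal F$ is not a forest, then $\beta_2\le1-1/|F|$.*

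*Proof.* The first and third claims follow from Lemma 1(2).

For the others, let $F\in\mathcal F$ and let $\eta:G\to F$ with $G$ unsafe. Then $G$ is admissible, so there is $\eta':F'\to G$ with $F'\in\mathcal F$. By Lemma 1(2), $F'=F$ and $\eta\circ\eta'$ is an automorphism. Hence $G$ contains an isomorphic copy of $F$.

It follows that $F$ is 1-safe if it is not join-free, and 2-safe if it is not a forest. Every safe subset of $F$ omits an atom, so $\beta(F)\le1-1/|F|$. ∎

For exact simulation, the classification holds at every fixed width.

**Theorem 2.** *Fix $k\ge1$. For all sufficiently large $n$ and all $m\ge n^2$:*

- *(a) if the specification is join-free, then $M_{1,k}(n,m)=O(1)$;*
- *(b) if it is acyclic but not join-free, then $\log M_{1,k}(n,m)=\Theta(n+\log\log m)$;*
- *(c) if it is cyclic, then $\log M_{1,k}(n,m)=\Theta(n\log n+\log\log m)$.*

Thus a budget of $m^a$ censors, for fixed $a>0$, guarantees the dynamic answers for $\Theta(\log m)$ queries in case (b), and for $\Theta(\log m/\log\log m)$ queries in case (c).

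We now compute the thresholds of some policies. In these examples, queries have width one.

*Example 1.* The running example of [3] has the TBox $\{\mathsf{Abc}\sqsubseteq\mathsf{Antiseizure}\}$. Its policy forbids $\mathsf{buy}(x,y)$ together with either $\mathsf{Antiseizure}(y)$ or $\mathsf{contain}(y,\mathsf{phenytoin})$. The members of $\mathcal F$ are forests of two atoms that share a vertex, so $\beta_2=1$ and $\beta_1\le1/2$. In any ABox, the $\mathsf{buy}$ atoms form a safe set, and so do the remaining atoms. Hence $\beta_1=1/2$. Two censors preserve half of the positive answers, and every larger fraction needs $2^{\Omega(n)}$ censors. ∎

*Example 2.* Let $\mathcal T=\emptyset$. Let $\mathcal P$ have one denial, whose body consists of $r$ atoms with distinct predicates and has a cycle in its graph. Deleting all atoms of any one of these predicates makes an ABox safe. Together with Proposition 2, this gives $\beta_1=\beta_2=1-1/r$. So $r$ censors achieve $\rho=1-1/r$, and every larger fraction needs $2^{\Omega(n\log n)}$ censors.

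If a triangle denial over three new roles is added to Example 1, the same arguments give $\beta_1=1/2$ and $\beta_2=2/3$. All three cases of Theorem 1 then occur for one specification. ∎

*Example 3.* Let $\mathcal T=\{R\sqsubseteq R^-\}$, and forbid $\bigwedge_{0\le i<j\le r}R(x_i,x_j)$, where $r\ge2$. An ABox is safe iff it has no atom $R(a,a)$ and its graph has no clique on $r+1$ vertices. A 1-safe ABox has no atom $R(a,a)$, so keeping the atoms that cross a random partition into $r$ parts shows that $\beta_1\ge1-1/r$. A tournament $W$ on $t$ vertices is 2-safe, and Turán's theorem gives $\beta(W)\le(1-1/r)\,t/(t-1)$. Hence $\beta_1=\beta_2=1-1/r$. ∎

We end this section by reducing sessions to sequences of atoms. A *demand* in an ABox $U$ is a sequence of atoms of $U$ whose underlying set is safe. A set *$\rho$-serves* the demand if it contains at least a fraction $\rho$ of its entries.

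**Lemma 2.**

1. *Every admissible $U$ with $|U|\le m$ has a family of at most $M_{\rho,1}(n,m)$ safe subsets such that each demand in $U$ of length at most $n$ is $\rho$-served by one of them.*
2. *A pool for $\mathcal A$ is $\rho$-faithful for $(n,1)$ if each demand in $\mathsf{cl}(\mathcal A)$ of length at most $n$ is $\rho$-served by a member. It is $1$-faithful for $(n,k)$ if each demand in $\mathsf{cl}(\mathcal A)$ of length at most $kn$ is $1$-served by a member.*

*Proof.* For (1), read a demand as a session of ground atomic queries. Its atoms lie in one optimal censor, so all of them are confirmed. Take a smallest faithful pool for $U$ and replace each member $\mathcal C$ by the safe set $U\cap\mathsf{cl}(\mathcal C)$.

For (2), take an optimal censor that remains at the end of a session. Each confirmed query of width at most $k$ is entailed by at most $k$ of its atoms. Listing these atoms, query by query, gives a demand, and a member that serves it is as required. ∎

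## 4 Constructing Faithful Pools

Our pools are sampled at random. We first show how likely a random set can be to contain an unknown safe set, under each of the three notions of safety.

**Lemma 3.** *Let $U$ be admissible and $t\ge2$. There are random subsets $U_1,U_2,U_3$ of $U$ such that, for every safe $W\subseteq U$ with $|W|\le t$:*

1. *$U_1$ is always 1-safe, takes $O(1)$ values, and contains $W$ with probability $\Omega(1)$;*
2. *$U_2$ is always 2-safe, and contains $W$ with probability at least $2^{-O(t)}$;*
3. *$U_3$ is always safe, and contains $W$ with probability at least $2^{-O(t\log t)}$.*

*The constants depend only on the specification.*

*Proof.* (1) The *shape* of an atom is its class under bijective renaming of vertices. There are finitely many shapes. Choose uniformly among the sets that are the set of shapes of some safe ABox, and let $S$ be such an ABox. Let $U_1$ consist of the atoms of $U$ whose shape occurs in $S$. With constant probability we choose the set of shapes of $W$, and then $W\subseteq U_1$.

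If a join-free $G$ maps to $U_1$, then each atom of $G$ maps to $S$. These maps have no vertex in common, so $G\to S$ and $G$ is safe.

(2) In an ABox $S$, the label $\lambda(v)$ of a vertex is $S^v$ with $v$ replaced by a placeholder. The label $\lambda(v,v')$ of an ordered pair of adjacent vertices is defined in the same way, with two placeholders. Define
$$\tau_0(v)=\lambda(v),\qquad \tau_{j+1}(v)=\big(\tau_j(v),\{(\lambda(v,v'),\tau_j(v'))\mid v'\text{ adjacent to }v\}\big).$$
The *type* of $v$ is $\tau_\ell(v)$. It determines $\tau_j(v)$ for all $j\le\ell$. The *scheme* of $S$ consists of $S^0$, the set of types of its vertices, and the set of triples $(\tau_\ell(v),\lambda(v,v'),\tau_\ell(v'))$ over ordered adjacent pairs. There are finitely many labels, types and schemes.

Fix one safe representative for each scheme of a safe ABox, and choose a representative $S$ uniformly. Independently, give each vertex $v$ of $U$ a uniformly random type $\theta(v)$, and each edge of $U$ a uniformly random label $\kappa(v,v')$. Reversing an edge exchanges the placeholders in its label. Let $U_2$ consist of:

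- the atoms of $U^0\cap S^0$;
- the atoms of $U^v$ listed in the vertex label of $\theta(v)$, provided that $\theta(v)$ occurs in $S$;
- the atoms of $U$ on an edge $vv'$ listed in $\kappa(v,v')$, provided that the triple $(\theta(v),\kappa(v,v'),\theta(v'))$ occurs in $S$.

The ABox $W$ has at most $2t$ vertices and $t$ edges. With probability at least $2^{-O(t)}$, we choose its scheme and give these vertices and edges the types and labels that they have in $W$. Then $W\subseteq U_2$.

Suppose that $\eta:G\to U_2$ for an unsafe forest $G$. Since $G$ is admissible, we may assume that it has at most $\ell$ vertices. Replace each vertex that $\eta$ sends into $K$ by its image, and contract each edge whose ends have the same image. The result is still an unsafe forest that maps to $U_2$. So we may assume that $\eta$ sends vertices to vertices and edges to edges.

Root each tree of $G$. We define a map $\eta'$ into $S$ from the roots downwards. The invariant is that, for $v$ at depth $j$, the value $\tau_{\ell-j}(\eta'v)$ is the one determined by $\theta(\eta v)$. For a root this can be achieved because $\theta(\eta v)$ occurs in $S$.

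Now let $v$ have depth $j$ and let $v'$ be a child of $v$. The triple on the edge $(\eta v,\eta v')$ is realized by some pair $(u,u')$ in $S$. Since $\tau_{\ell-j}(\eta'v)=\tau_{\ell-j}(u)$, the vertex $\eta'v$ has a neighbor $w$ with
$$\lambda(\eta'v,w)=\kappa(\eta v,\eta v')\quad\text{and}\quad\tau_{\ell-j-1}(w)=\tau_{\ell-j-1}(u').$$
Put $\eta'v'=w$. By the definition of $U_2$, the map $\eta'$ preserves all atoms. Thus $G\to S$, which contradicts the safety of $S$.

(3) Take $2t$ new individuals, called colors, and let $\chi$ color the vertices of $U$ uniformly at random. Independently, choose uniformly a safe ABox $S$ with at most $t$ atoms over the colors and $K$. There are $2^{O(t\log t)}$ choices. The set $U_3=\{\alpha\in U\mid\chi(\alpha)\in S\}$ maps to $S$, so it is safe.

With probability at least $(2t)!/(2t)^{2t}\ge e^{-2t}$, the coloring is injective on the vertices of $W$. In that case $\chi(W)$ is safe, and choosing $S=\chi(W)$ gives $W\subseteq U_3$. ∎

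Applied to singletons $W$, part (3) also shows that $\beta_1>0$ for every specification.

**Proposition 3.** *The upper bounds in Theorems 1 and 2 hold.*

*Proof.* Let $U=\mathsf{cl}(\mathcal A)$. There are at most $(|U|+1)^t$ demands of length at most $t$. If a random censor serves each of them with probability at least $p$, then by the union bound some $O(t\log m/p)$ samples serve all of them. We combine this observation with Lemma 2(2).

First take $\rho=1$ and $t=kn$. Sampling $U_3$ gives $M_{1,k}\le2^{O(n\log n)}\log m$ for every specification. Since $M_{\rho,k}\le M_{1,k}$, this proves both upper bounds (c). For an acyclic specification, $U_2$ is safe by Proposition 2, which gives $2^{O(n)}\log m$. For a join-free specification, the $O(1)$ values of $U_1$ are safe and form a $1$-faithful pool.

Next let $\rho\le\beta_i$ with $i\in\{1,2\}$, let $z$ be the denominator of $\rho$, and take $t=n$. Draw $U_i$, and then a safe subset of it that includes each atom with probability at least $\beta_i$. Condition on a value of $U_i$ that contains a given demand of length $n'$, where $1\le n'\le n$. The number $Y$ of included entries satisfies $\mathbb EY\ge\rho n'$. Since $Y$ is an integer,
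$$Y\le\rho n'-1/z+n'\cdot\mathbf 1[Y\ge\rho n'].$$
Hence $\Pr[Y\ge\rho n']\ge1/(zn)$. This gives pools of size $O(n^2\log m)$ for $i=1$ and $2^{O(n)}\log m$ for $i=2$.

Finally, let $\rho<\beta_1$. By Hoeffding's inequality and the union bound, each value of $U_1$ has a list of $O(\log m)$ safe subsets such that each of its atoms lies in at least a fraction $\rho$ of them. By averaging, every demand inside that value is $\rho$-served by a set in the list. ∎

## 5 Lower Bounds

We now show that the size of the pool jumps as soon as $\rho$ exceeds a threshold. Both proofs start from the dual form of Definition 2. If $\rho>\beta_i$, there is an $i$-safe ABox $W$ with $b=\beta(W)<\rho$. By linear programming duality, there are non-negative integer weights $c_\alpha$, for $\alpha\in W$, with sum $s>0$, such that

$$\sum_{\alpha\in G}c_\alpha\le bs\qquad\text{for every safe }G\subseteq W.\tag{1}$$

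We treat $W$ and these weights as constants.

**Theorem 3.** *Let $\rho>\beta_1$. For large $n$ and $m\ge n^2$, we have $M_{\rho,1}(n,m)\ge2^{\Omega(n)}$ and $M_{\rho,1}(n,m)=\Omega(\log m)$.*

*Proof.* Take a 1-safe $W$ as in (1), and write $M=M_{\rho,1}(n,m)$. Let $U$ be the union of $r\le m/|W|$ copies of $W$ with disjoint sets of vertices. It maps to $W$, so it is admissible. Take the family given by Lemma 2(1). Each member induces a safe subset of $W$ on each copy.

A sequence that takes at most one atom from each copy is a demand. Indeed, its underlying set is join-free and maps to the 1-safe ABox $W$.

First let $r=n$. In each copy, independently, select the atom $\alpha$ with probability $c_\alpha/s$. By (1), a fixed member contains each selected atom with probability at most $b$. By Hoeffding's inequality, it $\rho$-serves the resulting demand with probability at most $e^{-2(\rho-b)^2n}$. Therefore $M\ge e^{2(\rho-b)^2n}$.

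Next let $r=\lfloor m/|W|\rfloor$ and $n\ge s$. If $r>s\,2^{|W|M}$, there are $s$ copies such that each member induces the same subset of $W$ on all of them. Take one atom from each of these copies, using each $\alpha$ exactly $c_\alpha$ times. By (1), no member $\rho$-serves this demand. Hence $r\le s\,2^{|W|M}$, and $M=\Omega(\log m)$. ∎

For the second threshold, the demand will be a sparse random part of a blow-up of $W$. It has no short cycles, so it is safe even though $W$ is not. If the pool is small, the identity of the member that serves the demand says little about any one edge. The conditional edge probabilities can then be replaced by bounded densities, from which we sample a safe subset of $W$ that violates (1).

The replacement is justified by a version of the dense model theorem, whose proof follows the minimax method of [13, 16]. For $N\times N$ real matrices, write
$$\langle f,g\rangle=\frac1{N^2}\sum_{i,j}f(i,j)g(i,j),\qquad\|f\|_\square=\max_{I,I'\subseteq[N]}|\langle f,\mathbf 1_{I\times I'}\rangle|.$$
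By bilinearity, $\|f\|_\square$ also bounds $|\langle f,g\rangle|$ whenever $g(i,j)=a(i)a'(j)$ with $a,a':[N]\to[0,1]$. Inequalities between matrices are entrywise.

**Lemma 4.** *Fix $r$, and let $1\le d\le N$ and $p=d/N$. Let $X$ be an $N\times N$ matrix of independent Bernoulli$(p)$ entries, and let $J$ be any finite-valued random variable on the same probability space. Let $f_1,\dots,f_r\ge0$ be matrices determined by $J$, with $\sum_af_a\le\mathbb E[X\mid J]/p$. Then there are matrices $g_1,\dots,g_r\ge0$ determined by $J$, with $\sum_ag_a\le1$, such that*
$$\mathbb E\max_a\|f_a-g_a\|_\square=O(d^{-1/4}).$$

*Proof.* A *basic test* is an $r$-tuple of matrices in which one component is $\pm\mathbf 1_{I\times I'}$ and the others are zero. There are at most $2r4^N$ basic tests. Let $\Phi$ be their convex hull. For $\varphi\in\Phi$, let $\varphi^+=\max(0,\varphi_1,\dots,\varphi_r)$, taken entrywise. Define the convex function
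$$\Delta(Y)=\max_{\varphi\in\Phi}\langle Y-1,\varphi^+\rangle.$$

Fix a value of $J$, and let $g$ range over the non-negative tuples with $\sum_ag_a\le1$. The largest value of $\sum_a\langle g_a,\varphi_a\rangle$ is $\langle1,\varphi^+\rangle$. So the minimax theorem gives
$$\min_g\max_a\|f_a-g_a\|_\square=\max_{\varphi\in\Phi}\Big(\sum_a\langle f_a,\varphi_a\rangle-\langle1,\varphi^+\rangle\Big)\le\Delta\big(\mathbb E[X\mid J]/p\big).$$
By Jensen's inequality, it remains to show that $\mathbb E\,\Delta(X/p)=O(d^{-1/4})$.

Let $t=\lceil\sqrt d\,\rceil$, and let $\Phi_t$ be the set of averages of $t$ basic tests. Then $\ln|\Phi_t|=O(Nt)$. Given $\varphi\in\Phi$, average $t$ independent basic tests with mean $\varphi$. The resulting $\psi\in\Phi_t$ satisfies $\mathbb E|\psi^+-\varphi^+|\le r/\sqrt t$ in every entry. Therefore
$$\Delta(X/p)\le\max_{\psi\in\Phi_t}\langle X/p-1,\psi^+\rangle+\frac r{\sqrt t}\langle X/p+1,1\rangle.$$
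The last term has expectation $2r/\sqrt t=O(d^{-1/4})$.

For $\psi\in\Phi_t$, put
$$Z_\psi=\sum_{i,j}(X(i,j)-p)\psi^+(i,j)=Nd\,\langle X/p-1,\psi^+\rangle.$$
Let $\xi=d^{-1/4}$. Since $e^x\le1+x+x^2$ for $|x|\le1$, independence gives $\mathbb Ee^{\xi Z_\psi}\le e^{\xi^2Nd}$. Hence
$$\mathbb E\max_\psi Z_\psi\le\frac{\ln|\Phi_t|}{\xi}+\xi Nd=O(Nd^{3/4}).$$
Dividing by $Nd$ completes the proof. ∎

**Theorem 4.** *Let $\rho>\beta_2$. For large $n$ and $m\ge n^2$, we have $M_{\rho,1}(n,m)\ge2^{\Omega(n\log n)}$.*

*Proof.* Take a 2-safe $W$ as in (1). Let $(V,E)$ be its graph, with an arbitrary orientation of each edge, and put $h=|E|$. Since $W$ is 2-safe but unsafe, it is not a forest, so $h>0$. Let $d$ be the largest integer with $2sd^{\ell+1}\le n$, and put
$$N=d^\ell,\qquad p=d/N,\qquad B=d^{1/(8h)}.$$
Then $Nd=\Theta(n)$ and $\ln B=\Theta(\log n)$. All $o(1)$ terms below refer to $n\to\infty$ and are independent of $m$.

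*Step 1: the ABox.* Let $U$ have the vertices $V\times[N]$ and the following atoms:

- every $\alpha\in W^0$;
- for $\alpha\in W^v$ and $i\in[N]$, the atom $\alpha[i]$ obtained by replacing $v$ with $(v,i)$;
- for $\alpha\in W^e$, $e=(v,v')$ and $i,j\in[N]$, the atom $\alpha[i,j]$ obtained by replacing $v$ with $(v,i)$ and $v'$ with $(v',j)$.

Then $U\to W$, so $U$ is admissible. Also, $|U|\le|W|N^2\le n^2$ for large $n$. Let $H_1,\dots,H_M$ be the safe subsets of $U$ given by Lemma 2(1). We bound $M$ from below.

*Step 2: a random demand.* A *slot* is a triple $\sigma=(e,i,j)\in E\times[N]^2$. Choose each slot independently with probability $p$, and let $X_\sigma$ indicate that $\sigma$ is chosen. The chosen slots form a simple graph on $V\times[N]$. Call a chosen slot *bad* if it lies on a cycle of length at most $\ell$ in this graph. Given that a slot is chosen, it is bad with probability at most
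$$\sum_{a=3}^{\ell}(|V|N)^{a-2}p^{a-1}=O(d^{\ell-1}/N)=O(1/d).$$
So the expected number of bad slots is $O(N)$.

Form a sequence that lists:

- each $\alpha\in W^0$ exactly $c_\alpha Nd$ times;
- each $\alpha[i]$ exactly $c_\alpha d$ times;
- each $\alpha[i,j]$ whose slot is chosen and not bad exactly $c_\alpha$ times.

Its underlying set is admissible. Every subset of it with at most $\ell$ vertices is a forest that maps to $W$, and is therefore safe. Hence the sequence is a demand.

For each $e$, the number of chosen slots is binomial with mean $Nd$. By the inequalities of Chebyshev and Markov, the length of the demand is $(1+o(1))sNd\le n$ with probability $1-o(1)$. When the length is at most $n$, let $J$ be the first index such that $H_J$ $\rho$-serves the demand. Otherwise let $J=1$. Put $H=H_J$, and define
$$
y_\alpha=\begin{cases}
\Pr[\alpha\in H]&\text{if }\alpha\in W^0,\\[2pt]
\frac1N\sum_i\Pr[\alpha[i]\in H]&\text{if }\alpha\in W^v,\\[2pt]
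\frac1{Nd}\sum_{i,j}\Pr[X_{(e,i,j)}=1\text{ and }\alpha[i,j]\in H]&\text{if }\alpha\in W^e.
\end{cases}
$$
The expected number of entries of the demand that lie in $H$ is at most $Nd\sum_\alpha c_\alpha y_\alpha$. It is also at least $(\rho-o(1))sNd$. Thus

$$\sum_{\alpha\in W}c_\alpha y_\alpha\ge(\rho-o(1))s.\tag{2}$$

*Step 3: few slots can be predicted from $J$.* Let $\pi_\sigma=\Pr[X_\sigma=1\mid J]$, and call $\sigma$ *heavy* if $\pi_\sigma>Bp$. Since the $X_\sigma$ are independent, mutual information satisfies
$$\ln M\ge I(X;J)\ge\sum_\sigma I(X_\sigma;J)=\sum_\sigma\mathbb E\,D(\pi_\sigma\|p),$$
where $D(\pi\|p)=\pi\ln\frac\pi p+(1-\pi)\ln\frac{1-\pi}{1-p}\ge0$. The second summand of $D$ is at least $(1-\pi)\ln(1-\pi)\ge-\pi$. So a heavy slot has $D(\pi_\sigma\|p)\ge\pi_\sigma(\ln B-1)$, and therefore

$$\frac1{Nd}\,\mathbb E\sum_{\sigma\text{ heavy}}\pi_\sigma\le\varepsilon,\qquad\text{where }\varepsilon=\frac{\ln M}{Nd(\ln B-1)}.\tag{3}$$

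For $e\in E$ and non-empty $L\subseteq W^e$, define a matrix $f_{e,L}$ as follows. Its entry at $(i,j)$ is $\pi_{(e,i,j)}/p$ if the slot $(e,i,j)$ is not heavy and $\{\alpha\in W^e\mid\alpha[i,j]\in H\}=L$. Otherwise the entry is $0$.

These matrices are determined by $J$ and have entries in $[0,B]$. Since $H$ is determined by $J$ and $pN^2=Nd$, inequality (3) gives

$$\mathbb E\sum_{L\ni\alpha}\langle f_{e,L},1\rangle\ge y_\alpha-\varepsilon\qquad\text{for all }\alpha\in W^e.\tag{4}$$

For each $e$ we have $\sum_Lf_{e,L}(i,j)\le\pi_{(e,i,j)}/p$, so Lemma 4 applies. It yields non-negative matrices $g_{e,L}$, determined by $J$, with $\sum_Lg_{e,L}\le1$. The quantity $\delta=\max_{e,L}\|f_{e,L}-g_{e,L}\|_\square$ satisfies $\mathbb E\delta=O(d^{-1/4})$.

*Step 4: a random subset of $W$.* Draw $J$, and independently a uniform $u_v\in[N]$ for each $v\in V$. Define $R\subseteq W$ by
$$R\cap W^0=H\cap W^0,\qquad R\cap W^v=\{\alpha\in W^v\mid\alpha[u_v]\in H\}.$$
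Independently for each $e=(v,v')$, let $R\cap W^e$ equal $L$ with probability $g_{e,L}(u_v,u_{v'})$, and let it be empty with the remaining probability. By (4) and the bound on $\mathbb E\delta$, every atom of $W$ satisfies $\Pr[\alpha\in R]\ge y_\alpha-\varepsilon-o(1)$. With (2), this gives

$$\mathbb E\sum_{\alpha\in R}c_\alpha\ge(\rho-\varepsilon-o(1))s.\tag{5}$$

*Step 5: $R$ is safe with high probability.* Fix an unsafe $G\subseteq W$ and a value of $J$. Let $E_G$ be the set of edges $e$ for which $G^e=G\cap W^e$ is non-empty. Let $\chi(u)$ indicate that $R$ agrees with $G$ on $W^0$ and on every $W^v$. This is a product of indicators, each depending on at most one coordinate of $u$. We have

$$\Pr[R=G\mid J]\le\mathbb E_u\Big[\chi(u)\prod_{e=(v,v')\in E_G}g_{e,G^e}(u_v,u_{v'})\Big].\tag{6}$$

If every $g$ in (6) is replaced by the corresponding $f$, the right-hand side becomes zero. Indeed, a non-zero term would make $v\mapsto(v,u_v)$ a homomorphism from the unsafe ABox $G$ to the safe ABox $H$.

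Make these replacements one edge at a time. When treating $e=(v,v')$, fix all coordinates of $u$ other than $u_v$ and $u_{v'}$. No other edge joins $v$ and $v'$, and every factor lies in $[0,B]$. So the product of the other factors has the form $B^h\,a(u_v)\,a'(u_{v'})$ with $a,a':[N]\to[0,1]$. The replacement therefore changes the expectation by at most $B^h\delta$. It follows that
$$\Pr[R=G]\le hB^h\,\mathbb E\delta=O(d^{-1/8}).$$
There are constantly many sets $G$, so $R$ is safe with probability $1-o(1)$.

By (1), the left-hand side of (5) is therefore at most $(b+o(1))s$. Hence $\varepsilon\ge\rho-b-o(1)$, that is,
$$\ln M\ge(\rho-b-o(1))\,Nd\,(\ln B-1)=\Omega(n\log n).\qquad∎$$

Theorem 1 now follows from Proposition 3 and Theorems 3 and 4, because $\beta_1\le\beta_2$ and $M_{\rho,k}\ge M_{\rho,1}$. Theorem 2 follows from the same results with $\rho=1$, together with Proposition 2.

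## 6 Related Work

The closest work is [3], which introduces dynCQE and the materialization of one censor. Its inexpressibility theorem concerns the exact representation of a state by one data-independent specification. Our lower bounds concern the answers themselves, and they allow data dependence, many censors, and a constant fraction of lost answers. The later article [4] studies the data complexity of several maximally cooperative semantics. Static approaches construct one censor or view [8], select censors through priorities [6], or reason over all optimal censors [7]. We know of no earlier bounds on the size of a faithful pool.

Lemma 3(3) is an instance of color coding [1]. Lemma 3(2) adapts the idea behind finite homomorphism dualities for trees [15]. Sampling a sparse part of a blow-up and deleting its short cycles goes back to Erdős [10], and was used for relational structures by Feder and Vardi [11].

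Dense models originate in the work of Green and Tao [14]. The duality proofs are due to Gowers [13] and to Reingold et al. [16]. Conlon and Gowers [9] use dense models to transfer Turán's theorem to random graphs that contain many copies of the forbidden graph. Our random demand contains no violation at all, so we apply the transfer to its conditional distribution given the selected censor. Fox and Zhao [12] use mutual information on blow-ups to bound the target size of approximate homomorphisms of dense graphs. Hypergraph containers [2, 17] also cover all graphs that avoid a pattern by a small family. However, a container may include some copies of the pattern, whereas a censor may include none.

## 7 Conclusions

We have determined the worst-case cost of replacing dynCQE by censors materialized before the session, up to a constant factor in the exponent whenever that cost is exponential. For queries of bounded width, exact simulation needs a constant number of censors under join-free specifications, and exponentially many under all others. A cycle in a minimal rewritten denial contributes a further logarithmic factor to the exponent. For queries of width one, accepting fewer positive answers changes the exponential order of growth only at the thresholds $\beta_1$ and $\beta_2$.

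These bounds count censors, and do not limit the running time of other implementations of dynCQE. Two questions remain open. For larger widths, our results do not classify every fraction $\rho\le\beta_2$, and it would be interesting to know whether the same three growth rates are the only ones. Also, it is decidable whether each threshold equals $1$, but we do not know whether the thresholds are always rational or computable.
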